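# A short proof of the Günther–Tammer theorem on generalized-convex constrained multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a closed set with nonempty boundary in a real topological linear space, and let $Y\supseteq X$ be convex. For finitely many objectives that are semi-strictly quasi-convex on $Y$, Günther and Tammer described the efficient solutions over $X$ by two problems over $Y$, one of which has a penalization function as an extra objective. We give a short proof from the definitions. Its only auxiliary step is the pigeonhole principle on a line segment. The proof needs just one of their two hypotheses on the penalization function: its lower-level set in $Y$ through any boundary point of $X$ equals $X$. Their companion theorems on weak and strict efficiency are reproved under the original hypotheses.

*2020 Mathematics Subject Classification.* 90C29, 90C26, 26B25.

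*Key words and phrases.* Multi-objective optimization, Pareto efficiency, Semi-strict quasi-convexity, Penalization, Nonconvex constraints.

## 1. Introduction

Generalized convexity allows local information about an optimization problem to be turned into global information. For instance, a local minimizer of a semi-strictly quasi-convex function on a convex set is a global minimizer (see, e.g., Cambini and Martein [2]). Vector versions of this principle were studied by Bagdasar and Popovici [1]. For a constrained problem, the principle suggests that the constraints matter only on the boundary of the feasible set.

Constraints can be handled by adding penalty terms to the objectives (see, e.g., Ye [8]) or by treating them as further objectives (see, e.g., Klamroth and Tind [6]). Günther and Tammer followed the second route, first for convex feasible sets in $\mathbb R^n$ [4] and then for nonconvex ones [5]. Later work on this approach includes Günther, Köbis, Schmölling and Tammer [3].

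The main theorem of [5] (Theorem 3.1 and Corollary 3.3) is the formula

$$
\operatorname{Eff}(X\mid f)=[X\cap \operatorname{Eff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{Eff}(Y\mid f^E)]. \tag{1.1}
$$

Here $X$ is closed with nonempty boundary, $Y\supseteq X$ is convex, and $f^E=(f,\varphi)$. The components of $f$ are semi-strictly quasi-convex on $Y$ unless $\operatorname{int}X=\emptyset$. The function $\varphi$ satisfies two level set conditions, A1 and A2, recalled in Section 2.4.

The proof in [5] uses level set characterizations of efficiency and of semi-strict quasi-convexity, and a quoted proposition of Popovici [7]. It then constructs a common step length for two classes of objectives, locates solutions on the boundary, and treats points with equal objective values by a further case distinction. Our aim is a shorter proof that quotes nothing. It differs in three ways:

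- The pigeonhole principle replaces the classes of objectives, the step lengths and the appeal to [7].
- A single claim both locates a solution on the boundary and deals with equal objective values.
- Condition A1 is applied at two points, which makes A2 unnecessary for (1.1).

The complete proof of (1.1) consists of Lemma 2.3 and the proof of Theorem 3.1. Remarks 2.4 and 3.3 identify the ideas it shares with [5] and [7]. We know of no shorter proof. Our comparison and all statement numbers refer to the 2017 report version of [5]; the full texts of its journal version and of [3] were not available to us.

Section 2 contains the definitions and the lemma. Section 3 proves (1.1) and the companion theorems on weak and strict efficiency. Section 4 treats inequality constraints, and Section 5 concludes.

## 2. Preliminaries

Our standing assumption is that of [5]:

$$
\begin{cases}
\mathcal V \text{ is a real topological linear space;}\\
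X\subseteq\mathcal V \text{ is closed and } \operatorname{bd}X\neq\emptyset;\\
Y \text{ is convex and } X\subseteq Y\subseteq \mathcal V.
\end{cases}\tag{2.1}
$$

In particular, $X$ is the disjoint union of $\operatorname{int}X$ and $\operatorname{bd}X$. For $x\ne y$ we write $(x,y):=\{x+\lambda(y-x)\mid 0<\lambda<1\}$. Between vectors, both $\le$ and $<$ are meant in every component.

### 2.1. The problems $(\mathcal P_X)$ and $(\mathcal P_Y)$

Fix $f=(f_1,\dots,f_m):\mathcal V\to\mathbb R^m$. The problems $(\mathcal P_X)$ and $(\mathcal P_Y)$ ask to minimize $f$ over $X$ and over $Y$, respectively, in the following sense.

**Definition 2.1.** Let $\Omega\subseteq\mathcal V$ and $h:\mathcal V\to\mathbb R^k$. A point $x\in\Omega$ is

- *efficient* if every $y\in\Omega$ with $h(y)\le h(x)$ satisfies $h(y)=h(x)$;
- *weakly efficient* if no $y\in\Omega$ satisfies $h(y)<h(x)$;
- *strictly efficient* if every $y\in\Omega$ with $h(y)\le h(x)$ equals $x$.

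These points form the sets $\operatorname{Eff}(\Omega\mid h)$, $\operatorname{WEff}(\Omega\mid h)$ and $\operatorname{SEff}(\Omega\mid h)$.

For each of the three concepts, a solution over $Y$ that lies in $X$ is a solution over $X$, because $X\subseteq Y$.

### 2.2. Generalized convexity and semi-continuity

**Definition 2.2.** A function $h:\mathcal V\to\mathbb R$ is

- *quasi-convex* on $Y$ if $h(z)\le\max\{h(x),h(y)\}$ for all distinct $x,y\in Y$ and all $z\in(x,y)$;
- *semi-strictly quasi-convex* on $Y$ if $h(z)<\max\{h(x),h(y)\}$ for all $x,y\in Y$ with $h(x)\ne h(y)$ and all $z\in(x,y)$;
- *upper semi-continuous along line segments* on $Y$ if $\lambda\mapsto h(x+\lambda(y-x))$ is upper semi-continuous on $[0,1]$ for all $x,y\in Y$.

### 2.3. Passing from $(\mathcal P_Y)$ to $(\mathcal P_X)$

**Lemma 2.3.** *Assume (2.1), and let each $f_i$ be semi-strictly quasi-convex or quasi-convex on $Y$. If $x\in\operatorname{int}X$, $y\in Y\setminus\{x\}$ and $f(y)\le f(x)$, then $f(z)\le f(x)$ for some $z\in X\cap(x,y)$.*

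*Proof.* Otherwise every $z\in X\cap(x,y)$ has an index $i$ with $f_i(z)>f_i(x)\ge f_i(y)$. Since $x\in\operatorname{int}X$, there are infinitely many such points, so two of them share an index $i$. Name them $u,v$ so that $x,u,v,y$ occur in this order on the segment. The function $f_i$ is then not quasi-convex, so it is semi-strictly quasi-convex. Applied to $u\in(x,v)$, this gives $f_i(u)<f_i(v)$. Applied to $v\in(u,y)$, it gives $f_i(v)<f_i(u)$, a contradiction. $\square$

**Remark 2.4.** The conclusion of the lemma also occurs inside the proof of [5, Lem. 2.23]. There it is derived from Popovici's result [7, Prop. 2] that a semi-strictly quasi-convex function exceeds both endpoint values at no more than one point of a segment. The two opposite inequalities above are a direct verification of that known fact.

The proof inspects only $m+1$ points, and $m$ prescribed points $z_1,\dots,z_m$ need not suffice. Indeed, the function $f_i$ that equals $1$ at $z_i$ and $0$ elsewhere is semi-strictly quasi-convex.

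### 2.4. The extended problem $(\mathcal P_Y^E)$

Given a penalization function $\varphi:\mathcal V\to\mathbb R$ (denoted by $f_{m+1}$ in [5]), the problem $(\mathcal P^E_Y)$ asks to minimize $f^E:=(f_1,\dots,f_m,\varphi)$ over $Y$. The two conditions mentioned in the introduction are:

**A1.** $\{y\in Y\mid\varphi(y)\le\varphi(x)\}=X$ for every $x\in\operatorname{bd}X$.

**A2.** $\{y\in Y\mid\varphi(y)=\varphi(x)\}=\operatorname{bd}X$ for every $x\in\operatorname{bd}X$.

The companion theorems also use conditions (2.4) and (3.7) of [5], which we call B1 and B2:

**B1.** If $x\in X$, $y\in Y$ and $\varphi(y)\le\varphi(x)$, then $y\in X$.

**B2.** For all $x,y\in\operatorname{bd}X$ there is $\tilde x\in\operatorname{int}X$ such that $\varphi(y+\lambda(\tilde x-y))<\varphi(x)$ for all sufficiently small $\lambda>0$.

Condition A1 implies B1. Indeed, for $x,y$ as in B1 and any $b\in\operatorname{bd}X$, we have $\varphi(y)\le\varphi(x)\le\varphi(b)$, and hence $y\in X$.

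## 3. Relationships among the three problems

### 3.1. Efficient solutions

The next theorem is [5, Th. 3.1] with the hypothesis A2 deleted.

**Theorem 3.1.** *Assume (2.1) and A1.*

*1°. For every $f$,*
$$[X\cap \operatorname{Eff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{Eff}(Y\mid f^E)]\subseteq\operatorname{Eff}(X\mid f).$$

*2°. The reverse inclusion holds if $\operatorname{int}X=\emptyset$ or if every $f_i$ is semi-strictly quasi-convex on $Y$.*

*Proof.* 1°. Only the second set needs an argument. Let $x\in\operatorname{bd}X\cap\operatorname{Eff}(Y\mid f^E)$, and let $w\in X$ satisfy $f(w)\le f(x)$. By A1, $f^E(w)\le f^E(x)$. Hence $f^E(w)=f^E(x)$, and in particular $f(w)=f(x)$.

2°. Let $x\in\operatorname{Eff}(X\mid f)\setminus\operatorname{Eff}(Y\mid f)$. Choose $y\in Y$ and $j$ with $f(y)\le f(x)$ and $f_j(y)<f_j(x)$. We claim that

$$
w\in X,\quad f(w)=f(x)\quad\Longrightarrow\quad w\in\operatorname{bd}X. \tag{3.1}
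$$

If such a $w$ were interior, Lemma 2.3 would give $z\in X\cap(w,y)$ with $f(z)\le f(w)=f(x)$. Semi-strict quasi-convexity would give $f_j(z)<f_j(w)=f_j(x)$, contrary to $x\in\operatorname{Eff}(X\mid f)$. This proves (3.1), and taking $w=x$ shows that $x\in\operatorname{bd}X$.

Now let $w\in Y$ satisfy $f^E(w)\le f^E(x)$. By A1 at $x$, we have $w\in X$. Thus $f(w)=f(x)$ by efficiency, and $w\in\operatorname{bd}X$ by (3.1). By A1 at $w$, we have $\varphi(x)\le\varphi(w)$. Therefore $f^E(w)=f^E(x)$, which shows that $x\in\operatorname{Eff}(Y\mid f^E)$. $\square$

**Corollary 3.2.** *Formula (1.1) holds under (2.1) and A1, provided that $\operatorname{int}X=\emptyset$ or every $f_i$ is semi-strictly quasi-convex on $Y$.*

**Remark 3.3.** Claim (3.1) corresponds to equation (3.1) of [5]. There, $x\in\operatorname{bd}X$ is established first, and the equation is then proved by a separate case distinction. Here the former is a special case of the latter. In [5, Rem. 3.29], both A1 and A2 are listed as required for 2°. The last step above shows that A1 suffices.

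### 3.2. Weakly efficient solutions

We next prove [5, Th. 3.13], with 2° in the sharper form needed for [5, Cor. 3.15]. The argument for 1° is the perturbation used in [5], written pointwise.

**Theorem 3.4.** *Assume (2.1).*

*1°. If A1, A2 and B2 hold and every $f_i$ is upper semi-continuous along line segments on $Y$, then*
$$[X\cap \operatorname{WEff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{WEff}(Y\mid f^E)]\subseteq\operatorname{WEff}(X\mid f).$$

*2°. Suppose that B1 holds, and that $\operatorname{int}X=\emptyset$ or every $f_i$ is semi-strictly quasi-convex on $Y$. Then*
$$\operatorname{WEff}(X\mid f)\subseteq[\operatorname{int}X\cap \operatorname{WEff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{WEff}(Y\mid f^E)].$$

*Under the hypotheses of both parts, both inclusions are equalities.*

*Proof.* 1°. Let $x\in\operatorname{bd}X$, and suppose that $f(y)<f(x)$ for some $y\in X$. It suffices to find $z\in Y$ with $f^E(z)<f^E(x)$. By A1, $\varphi(y)\le\varphi(x)$. If this inequality is strict, take $z=y$. Otherwise $y\in\operatorname{bd}X$ by A2. Take $z=y+\lambda(\tilde x-y)$ with $\tilde x$ from B2. For small $\lambda>0$, we have $\varphi(z)<\varphi(x)$ by B2 and $f(z)<f(x)$ by upper semi-continuity.

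2°. Let $x\in\operatorname{WEff}(X\mid f)$. A point $y\in Y$ with $f^E(y)<f^E(x)$ would lie in $X$ by B1, which is impossible. So $x\in\operatorname{WEff}(Y\mid f^E)$, which settles the case $x\in\operatorname{bd}X$. If $x\in\operatorname{int}X$ and some $y\in Y$ had $f(y)<f(x)$, then every point $z$ of the nonempty set $X\cap(x,y)$ would have $f(z)<f(x)$. Hence $x\in\operatorname{WEff}(Y\mid f)$ in this case.

The last assertion follows because the right side in 2° is contained in the left side in 1°. $\square$

In contrast to Theorem 3.1, part 1° becomes false when A2 is deleted.

**Example 3.5.** Let $\mathcal V=Y=\mathbb R$, $X=[-1,1]$, $m=1$ and
$$f(t)=\min\{2|t|,1\},\qquad \varphi(t)=(|t|-1)\max\{2|t|-1,0\}.$$
The function $f$ is continuous, A1 holds, and B2 holds with $\tilde x=0$. If $f(t)<f(1)$, then $|t|<\tfrac12$, so $\varphi(t)=0=\varphi(1)$. Thus $1\in\operatorname{bd}X\cap\operatorname{WEff}(Y\mid f^E)$. However, $1\notin\operatorname{WEff}(X\mid f)$, since $f(0)<f(1)$.

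### 3.3. Strictly efficient solutions

The following statement contains [5, Th. 3.28 and Cor. 3.30].

**Theorem 3.6.** *Assume (2.1).*

*1°. If A1 holds, then*
$$[X\cap \operatorname{SEff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{SEff}(Y\mid f^E)]\subseteq\operatorname{SEff}(X\mid f).$$

*2°. Suppose that B1 holds, and that $\operatorname{int}X=\emptyset$ or each $f_i$ is semi-strictly quasi-convex or quasi-convex on $Y$. Then*
$$\operatorname{SEff}(X\mid f)\subseteq[\operatorname{int}X\cap \operatorname{SEff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{SEff}(Y\mid f^E)].$$

*Under the hypotheses of both parts, both inclusions are equalities.*

*Proof.* 1°. Let $x\in\operatorname{bd}X\cap\operatorname{SEff}(Y\mid f^E)$, and let $y\in X$ satisfy $f(y)\le f(x)$. Then $f^E(y)\le f^E(x)$ by A1, so $y=x$.

2°. Let $x\in\operatorname{SEff}(X\mid f)$. Any $y\in Y$ with $f^E(y)\le f^E(x)$ lies in $X$ by B1, and therefore equals $x$. So $x\in\operatorname{SEff}(Y\mid f^E)$. If $x\in\operatorname{int}X$, then Lemma 2.3 excludes any $y\in Y\setminus\{x\}$ with $f(y)\le f(x)$, so $x\in\operatorname{SEff}(Y\mid f)$.

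The equalities follow as in Theorem 3.4. $\square$

## 4. Problems with inequality constraints

Consider functions $g_1,\dots,g_q:\mathcal V\to\mathbb R$ and let
$$
X=\{x\in Y\mid g_1(x)\le0,\dots,g_q(x)\le 0\},\qquad \varphi=\max\{g_1,\dots,g_q\}. \tag{4.1}
$$
In [5, Th. 4.9], formula (1.1) is obtained for this choice under hypotheses that include A2 and the Slater condition. Neither of these two is needed.

**Theorem 4.1.** *Assume (2.1) and (4.1). Let $Y$ be open, let $\varphi$ be upper semi-continuous on $\mathcal V$, and let every $f_i$ be semi-strictly quasi-convex on $Y$. Then (1.1) holds.*

*Proof.* We verify A1 as in [5, Lem. 2.40]. The set $\{y\in Y\mid\varphi(y)<0\}$ is open and contained in $X$, so it does not meet $\operatorname{bd}X$. Since $\operatorname{bd}X\subseteq X$, it follows that $\varphi=0$ on $\operatorname{bd}X$. Together with (4.1), this gives A1, and Corollary 3.2 applies. $\square$

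## 5. Concluding remarks

Formula (1.1) rests on one observation. If a solution of $(\mathcal P_X)$ is dominated in $Y$, then every feasible point with the same objective value lies on $\operatorname{bd}X$. For semi-strictly quasi-convex objectives this follows from the pigeonhole principle, and A1 converts it into efficiency for $(\mathcal P_Y^E)$. Condition A2 plays no part for efficient or strictly efficient solutions, although it cannot be deleted from Theorem 3.4, 1°.

## References

[1] O. Bagdasar and N. Popovici, *Unifying local-global type properties in vector optimization*, J. Global Optim. **72** (2018), 155–179.

[2] A. Cambini and L. Martein, *Generalized Convexity and Optimization: Theory and Applications*, Springer, Berlin, Heidelberg, 2009.

[3] C. Günther, E. Köbis, P. Schmölling and C. Tammer, *Vectorial penalisation in vector optimisation in real linear-topological spaces*, cited as reference [29] in arXiv:2410.10026.

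[4] C. Günther and C. Tammer, *Relationships between constrained and unconstrained multi-objective optimization and application in location theory*, Math. Methods Oper. Res. **84** (2016), 359–387.

[5] C. Günther and C. Tammer, *On generalized-convex constrained multi-objective optimization*, Report No. 02 (2017), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg. Journal version: Pure Appl. Funct. Anal. **3**(3) (2018).

[6] K. Klamroth and J. Tind, *Constrained optimization using multiple objective programming*, J. Global Optim. **37** (2007), 325–355.

[7] N. Popovici, *Pareto reducible multicriteria optimization problems*, Optimization **54** (2005), 253–263.

[8] J. J. Ye, *The exact penalty principle*, Nonlinear Anal. **75** (2012), 1642–1654.
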